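\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Choice of strategic variables and the characteristic function in concave-convex zero-sum games with any number of aliens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games with $n\geq 3$ players, no two of whom need be alike, and ask which predictions are independent of the strategic variables. Strategy sets are compact, convex and finite-dimensional, and each payoff is continuous and jointly convex in the other players' strategies. A solution is a function defined on all such games. We require it to ignore gifts (strategies that only pass payoff to the others) and to be continuous at determinate games (those with a unique Nash equilibrium payoff vector). The set of Nash equilibrium payoffs meets both requirements. Suppose that a solution is also unchanged when one player changes his strategic variable. Then, on determinate games, the following hold. 1) It depends only on the von Neumann--Morgenstern characteristic function. 2) If it ignores strictly dominated strategies, it is constant. 3) If it assigns zero-sum payoff vectors and is additive, symmetric and has the dummy property, it is the Shapley value. For solutions that ignore gifts and are continuous at all games, independence of the strategic variables is equivalent to being a function of the characteristic function.
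\end{abstract}

\begin{description}
\item[Keywords:] multi-player zero-sum game, strategic variables, characteristic function, Shapley value
\item[JEL Classification:] C71, C72, D43
\end{description}

\section{Introduction}

We study a zero-sum game among $n\geq3$ players in which a player may replace his strategic variable $t_i$ by another one, $s_i$, as a firm may set a price in place of an output. The Nash equilibrium of a game usually depends on such choices\footnote{See \cite{sv} and \cite{km}.}. Under convexity and regularity assumptions, it does not depend on them in a zero-sum game with two players \citep{st17} or with identical players \citep{hst}. \cite{st18} allow one player, the \emph{alien}, to differ from the rest. They find that the alien's choice is irrelevant. Their examples show that the other players' choices matter, and that the equivalence fails with two aliens.

This leaves open what, if anything, is independent of the strategic variables when the players are arbitrary. We answer this for \emph{concave-convex} games, in which strategy sets are finite-dimensional and each payoff is jointly convex in the strategies of the other players. We consider solutions defined on all of these games which ignore gifts and are continuous at \emph{determinate} games, that is, games with a unique equilibrium payoff vector. Determinate games are dense, and the set of Nash equilibrium payoffs is such a solution. A solution is \emph{invariant} if it is unchanged when one player changes his variable. In Section \ref{main} we prove the following for these solutions.
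\begin{enumerate}
\item An invariant solution takes the same value at any two determinate games with the same characteristic function. A solution that is continuous at all games is invariant if and only if it is a function of the characteristic function.
\item An invariant solution that ignores strictly dominated strategies is constant on determinate games.
\item An invariant solution that assigns zero-sum payoff vectors and satisfies additivity, symmetry and the dummy property is the Shapley value on determinate games.
\end{enumerate}
Thus the $2^{n-1}-1$ minimax values of the games between a coalition and its complement are a complete list of invariants. That they are invariants is a short consequence of the minimax theorem. The work lies in showing that there are no others. The hypotheses do not mention coalitions, so the first result derives the coalitional form of \cite{vnm} from indifference to the strategic variables.

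The closest earlier results are axiomatic treatments of values of non-cooperative games. \cite{selten} values extensive games by axioms on changes of the game tree, and \cite{kk} treat two-person games. \cite{carpente} characterize the passage to the coalitional form with an axiom on merging players. \cite{kn21} characterize the value of finite strategic games with an axiom stated in terms of games between coalitions. To our knowledge, invariance to the strategic variables has not been used for this purpose.

Section \ref{model} gives the model and the preliminary results. Section \ref{ex} contains examples, including the relative profit maximization game of \cite{st18} with arbitrary costs.

\section{The model and preliminary results}\label{model}

\subsection{Games, switches and gifts}

Let $N=\{1,\dots,n\}$, $n\geq3$, and $Z=\{y\in\R^n:\sum_iy_i=0\}$. For $C\subset N$ write $y_C=\sum_{i\in C}y_i$. Player $i$ chooses $t_i$ from a non-empty compact convex subset $T_i$ of a Euclidean space of any dimension. Put $T=T_1\times\dots\times T_n$.
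\begin{quote}
A \emph{game} is a continuous map $u:T\to Z$ such that, for each $i$ and each $t_i$, the payoff $u_i$ is convex in $t_{-i}$.
\end{quote}
Differentiability is not required. Joint convexity is stronger than the separate quasi-convexity assumed by \cite{st18}, but their oligopoly satisfies it\footnote{These are zero-sum cases of the socially concave games of \cite{emn}. They include the mixed extensions of zero-sum polymatrix games.}.

For a coalition $C\neq\emptyset,N$, the sum $u_C$ is convex in the strategies $t_{N\setminus C}$ of the outsiders. Since $u_C=-u_{N\setminus C}$, it is concave in the strategies $t_C$ of the members. By the minimax theorem \citep{sion}, a continuous concave-convex function on a product of compact convex sets has a saddle point. Hence
\[
v_u(C)=\max_{t_C}\min_{t_{N\setminus C}}u_C(t)=-v_u(N\setminus C).
\]
With $v_u(\emptyset)=v_u(N)=0$, this is the \emph{characteristic function} of $u$.

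In the \emph{sum} $u\oplus u'$ each player chooses a strategy in both games and the payoffs are added. Its saddle points and its Nash equilibria are the pairs of those of $u$ and $u'$. In particular $v_{u\oplus u'}=v_u+v_{u'}$.

Suppose that Player $k$ has a second variable $s_k\in S_k$, related to the first by $t_k=g(s_k,t_{-k})$. Here $g$ is continuous, and $g(\cdot,t_{-k})$ is a bijection from $S_k$ to $T_k$ for each $t_{-k}$. Let
\[
u'(s_k,t_{-k})=u(g(s_k,t_{-k}),t_{-k}).
\]
If both $u$ and $u'$ are games, we say that $u'$ is obtained from $u$ by a \emph{switch}. Relabeling the strategies of a player by an affine bijection is a trivial switch, which we use without mention.

A strategy $t_k$ is a \emph{gift} relative to $t_k'$ if
\[
u_j(t_k,t_{-k})\geq u_j(t_k',t_{-k})\quad\text{for all } j\neq k\text{ and all }t_{-k}.
\]
Whatever the others do, none of them loses from the gift, and Player $k$ pays for it.

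A \emph{solution} is a map $\Phi$ from the class of all games to a Hausdorff space, such as $Z$ or the space of non-empty compact subsets of $Z$ with the Hausdorff metric. Throughout the paper a solution is required to have two properties.
\begin{description}
\item[(A1)] If games $u^m$ on a fixed $T$ converge uniformly to a determinate game $u$, then $\Phi(u^m)\to\Phi(u)$.
\item[(A2)] If $T_k'\subset T_k$ is compact and convex, and each strategy in $T_k\setminus T_k'$ is a gift relative to some strategy in $T_k'$, then restricting Player $k$ to $T_k'$ does not change $\Phi$.
\end{description}
A solution is \emph{continuous} if (A1) holds for every limit game $u$. It is \emph{invariant} if switches do not change it.

\begin{lemma}\label{inv}
The map $u\mapsto v_u$ is a continuous invariant solution.
\end{lemma}
\begin{proof}
Continuity is clear. Suppose that Player $k$ switches or that his gifts are deleted, and let $k\notin C$. For each $t_C$ the number $\min_{t_{N\setminus C}}u_C$ is unchanged, and therefore so is $v_u(C)$. If $k\in C$, use $v_u(C)=-v_u(N\setminus C)$.
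\end{proof}

This is the coalitional counterpart of Lemma 2 of \cite{st18}. Next, call an equilibrium \emph{strict} if each player's strategy is his only best reply.

\begin{lemma}\label{nash}
A strict equilibrium of a game is its only equilibrium. The set of Nash equilibrium payoff vectors is a solution.
\end{lemma}
\begin{proof}
Let $t$ be a strict equilibrium, $t'\neq t$ an equilibrium, and $\bar t$ their midpoint. Convexity gives the contradiction
\[
0=\sum_iu_i(\bar t)\leq\frac12\sum_i\bigl[u_i(\bar t_i,t_{-i})+u_i(\bar t_i,t'_{-i})\bigr]<\frac12\sum_i\bigl[u_i(t)+u_i(t')\bigr]=0.
\]

Equilibria exist because $u_i$ is concave in $t_i$, and limits of equilibria are equilibria. This gives (A1). In the situation of (A2), an equilibrium of the restricted game is an equilibrium of the full game. Conversely, let $t$ be an equilibrium of the full game in which $t_k$ is a gift relative to $t_k'\in T_k'$. Replacing $t_k$ by $t'_k$ does not raise any payoff, so it changes none. Nor does it raise the payoff of any $j\neq k$ from a deviation. Hence $(t_k',t_{-k})$ is an equilibrium with the same payoffs.
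\end{proof}

\subsection{Regular games}

A map is \emph{smooth} if it is $C^\infty$ on a neighborhood of its domain. We write $D$ for the derivative in $t$ and $D_k$ for the derivative in $t_k$. Let $e_j$ be the $j$-th unit vector, and put
\[
\gamma^k=\sum_{j\neq k}(e_j-e_k),\qquad \lambda^C=\sum_{j\in C}e_j-\frac{|C|}{n}\sum_{j\in N}e_j .
\]
The vector $\gamma^k$ is a payment of one unit by Player $k$ to each other player, and $\lambda^C\cdot y=y_C$ for $y\in Z$. A smooth game is \emph{regular} if it has the following properties.
\begin{description}
\item[(R1)] For each $i$, the Hessian of $u_i$ in $t_{-i}$ is positive definite on $T$.
\item[(R2)] Each $T_k$ is a product of compact convex \emph{factors} with $0$ in their interiors. For each factor there is $\theta\in[0,1)$ such that, at any $t$ whose component $x$ in this factor is a boundary point, replacing $x$ by $\theta x$ strictly lowers $u_j$ for all $j\neq k$.
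\item[(R3)] For each $t$ and $k$, the space $\{\lambda\in Z: D_k(\lambda\cdot u)(t)=0\}$ has dimension at most one.
\end{description}
By compactness, (R1), (R2) and (R3) survive perturbations that are small in the $C^2$, $C^0$ and $C^1$ norm, respectively.

\begin{lemma}\label{approx}
Every game is a uniform limit of smooth games with (R1) and (R2). There exists a regular game $H$.
\end{lemma}
\begin{proof}
We may assume that $0$ is interior to each $T_k$, which may have dimension zero. Let $p_k$ be the gauge of $T_k$. Given $\delta>0$, take $\theta\in(0,1)$ such that replacing any one $t_k$ by $\theta t_k$ changes each payoff by less than $\delta$. Adding
\[
\sum_k\frac{\delta}{1-\theta}\max\{0,p_k(t_k)-\theta\}\,\gamma^k
\]
gives a game with (R2). Compose it with $t\mapsto\kappa t$, where $\kappa<1$ is close to $1$, so that it is defined near $T$. Convolve it with a smooth probability density of small support, and add a small positive multiple of $\sum_k|t_k|^2\gamma^k$. These three changes are uniformly small and preserve convexity. The result is smooth and satisfies (R1) and (R2).

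For $H$, let Player $k$ choose $z_k$ in the ball of radius $3$ about $0$ in $\R^{N\setminus\{k\}}$, and put
\[
H(z)=\sum_k\sum_{j\neq k}|z_k-e_j|^2(e_j-e_k).
\]
Then (R1) holds, and (R2) holds with $\theta=0$. The equation $D_k(\lambda\cdot H)=0$ reads $\sum_{j\neq k}(\lambda_j-\lambda_k)(z_k-e_j)=0$. It makes $(\lambda_j-\lambda_k)_{j\neq k}$ a multiple of $z_k$, which gives (R3).
\end{proof}

Under (R1) each $u_i$ is strictly concave in $t_i$. So by Lemmas \ref{nash} and \ref{approx}, determinate games are dense.

The next lemma shows where coalitions come from.

\begin{lemma}\label{geom}
Let $u$ be regular.
\begin{enumerate}
\item For $C\neq\emptyset,N$, the function $u_C$ has a unique saddle point $t^C$. It is interior, and it is the only point at which $Du_C=0$. We call these points the \emph{saddles} of $u$.
\item For each $k$, the range of $D_ku(t^C)$ is $\{y\in Z:y_C=0\}$. Different partitions $\{C,N\setminus C\}$ have different saddles.
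\item The Nash equilibrium is unique and is not a saddle.
\item If an interior point $t$ is not a saddle, there are a player $k$ and a direction $\xi$ such that $Du_j(t)\xi>0$ for all $j\neq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item By (R1), $u_C$ is strictly concave-convex. By (R2), a player at the boundary can strictly lower the total payoff of the opposing coalition, so the saddle point is interior. A critical point of a concave-convex function is a saddle point.
\item At $t^C$ the space in (R3) contains $\lambda^C$, so it equals $\R\lambda^C$. This line determines both the range and the partition.
\item The equilibrium is strict, hence unique, and it is interior by (R2). There the space in (R3) contains $\lambda^{\{k\}}$. Since $n\geq3$, the vectors $\lambda^{\{k\}}$ are not all parallel to one $\lambda^C$.
\item This is clear if $Du(t)$ maps onto $Z$. Otherwise, by (R3), its range is $\{y\in Z:\lambda\cdot y=0\}$ for some non-zero $\lambda\in Z$. If the entries of $\lambda$ took only two values, $\lambda$ would be parallel to some $\lambda^C$ and $t$ would be a saddle. Hence some $\lambda_k$ is neither the largest nor the smallest entry. The numbers $\lambda_j-\lambda_k$ then take both signs, so there are $y_j>0$, $j\neq k$, with $\sum_{j\neq k}(\lambda_j-\lambda_k)y_j=0$. With $y_k=-\sum_{j\neq k}y_j$, the vector $y$ is in the range.\qedhere
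\end{enumerate}
\end{proof}

We will use the following convexity test twice. Let $u$ satisfy (R1), with all eigenvalues of those Hessians at least $2\mu>0$. Give Player $k$ an additional variable $a$ in a compact interval. A smooth $Z$-valued map $F(t,a)$ is a game if, at every point,
\begin{equation}
\|D^2F_i-D^2u_i\|\leq\mu\ \ (i\in N),\qquad |D\partial_aF_j|^2\leq\mu\,\partial_a^2F_j\ \ (j\neq k).\label{test}
\end{equation}
Indeed, the first condition suffices for $F_k$. For $j\neq k$, the Hessian form of $F_j$ in $(t_{-j},a)$, evaluated at $(\tau,\alpha)$, is at least
\[
\mu|\tau|^2-2|\alpha|\,|\tau|\,|D\partial_aF_j|+\alpha^2\partial_a^2F_j\geq0 .
\]
The form is positive definite wherever the second inequality in \eqref{test} is strict.

\subsection{Perturbations that do not change an invariant solution}

In this subsection $\Phi$ is an invariant solution, perturbations are smooth and $Z$-valued, and $K$ denotes constants independent of the small parameters. We first alter a game away from its saddles, then near them, and finally at them\footnote{Joining two objects by a path and removing each small step by a change of variables is an idea of \cite{moser}. Payments that are conditional on other players' actions, which switches create here, are studied by \cite{jw}.}.

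\begin{lemma}\label{local}
Let $u$ be regular and let $t^0\in T$ not be a saddle. Then $t^0$ has an open neighborhood $U$ with the following property. For any $w'$, and any $w$ with compact support in $U$,
\[
\Phi(u+\eps w'+\eps w)=\Phi(u+\eps w')\quad\text{for all small }|\eps|.
\]
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Suppose that $t^0$ is on the boundary of $T$. Then a component $x$ of some $t_k^0$ is on the boundary of its factor $X$. Take $\theta$ from (R2). By compactness there is $\theta'\in(\theta,1)$ such that, for all $x\in X\setminus\theta'X$, replacing $x$ by $\theta x$ lowers each $u_j$, $j\neq k$, by at least a fixed positive amount. Let $U=\{t:x\notin\theta'X\}$. For small $|\eps|$, (A2) lets us restrict $x$ to $\theta'X$ in both games. The restricted games are equal.

\item Now let $t^0$ be interior. By Lemma \ref{geom} there are $k$, $\xi$ and a ball $U$ about $t^0$, with closure interior to $T$, on which $Du_j\xi\geq1$ for all $j\neq k$. Choose a smooth $\beta$ with values in $[0,1]$ and compact support in $U$, equal to $1$ on the support of $w$. Changing the signs of $w$ and $w'$ if necessary, write $\eps=\rho^4$ with $\rho>0$. Put $\bar u=u+\rho^4w'$. Give Player $k$ an additional variable $a\in[0,1]$, and define
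\[
F(t,a)=\bar u(t)+\rho^4a\,w(t)-\rho^3a(1-a)\beta(t)^2\gamma^k .
\]
The two games in the lemma are $F(\cdot,0)$ and $F(\cdot,1)$. It suffices to show that $F$ is a game and that $\Phi(F)=\Phi(F(\cdot,c))$ for $c=0,1$.

Fix $c$, and note that $|a-c|$ is affine on $[0,1]$. Write $\xi=\xi^1+\dots+\xi^n$, where $\xi^l$ lies in the coordinates of Player $l$. Let
\[
\psi_l(t,a)=\bigl(t+\rho^2|a-c|\beta(t)^2\xi^l,\ a\bigr),\qquad F^0=F,\qquad F^l=F^{l-1}\circ\psi_l .
\]
The map $\psi_l$ changes only $t_l$. As a function of $t_l$, for small $\rho$, it is the identity plus a contraction that vanishes outside $T_l$. So it is a bijection of $T_l$. Hence $F^l$ is obtained from $F^{l-1}$ by a switch, provided both are games.

\item Let $O_m$ denote any function $\rho^m\beta(t)^2q(t,a,\rho)$ with $q$ smooth up to and including $\rho=0$. If $t'=t+O_2$ and $f$ is smooth, Taylor's formula gives
\[
f(t')=f(t)+O_2,\qquad f(t')=f(t)+Df(t)(t'-t)+O_4 .
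\]
Applying the first identity to $\beta^2$ repeatedly, we see that $\psi_1\circ\dots\circ\psi_l$ moves $t$ to
\[
t+\rho^2|a-c|\beta(t)^2\zeta^l+O_4,\qquad \zeta^l=\xi^1+\dots+\xi^l .
\]
Since $w=\beta^2w$, it follows for $l=0,\dots,n$ that
\begin{equation}
F^l(t,a)=\bar u(t)+\beta(t)^2\bigl[\rho^2|a-c|\,Du(t)\zeta^l-\rho^3a(1-a)\gamma^k\bigr]+O_4.\label{exp}
\end{equation}
Thus, for small $\rho$, all $i$ and all $j\neq k$,
\[
\|D^2F_i^l-D^2u_i\|\leq K\rho^2,\qquad |D\partial_aF_j^l|\leq K\rho^2\beta,\qquad \partial_a^2F_j^l\geq\rho^3\beta^2 .
\]
So \eqref{test} holds for small $\rho$. Every $F^l$ is a game, and $\Phi(F)=\Phi(F^n)$.

\item Since $\zeta^n=\xi$, equation \eqref{exp} gives, for $j\neq k$ and small $\rho$,
\[
F_j^n(t,a)-F_j^n(t,c)\geq\beta(t)^2|a-c|(\rho^2-K\rho^3)\geq0 .
\]
In $F^n$ each strategy $(t_k,a)$ is therefore a gift relative to $(t_k,c)$. By (A2), $\Phi(F^n)=\Phi(F^n(\cdot,c))$. Finally, $F^n(\cdot,c)=F(\cdot,c)$.\qedhere
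\end{enumerate}
\end{proof}

\begin{lemma}\label{jets}
Suppose that $u+\theta w$ is regular for all $\theta\in[0,1]$, and that $w=0$ and $Dw=0$ at every saddle of $u$. Then $\Phi(u+w)=\Phi(u)$.
\end{lemma}
\begin{proof}
By Lemma \ref{geom}, all the games $u+\theta w$ have the same saddles.
\begin{enumerate}
\item Suppose first that $w$ vanishes near the saddles. Fix $\theta$, and cover the support of $w$ in $T$ by finitely many neighborhoods given by Lemma \ref{local} for $u+\theta w$. A partition of unity gives $w=w^1+\dots+w^p$ on $T$, where each $w^l$ has compact support in one of them. Apply Lemma \ref{local} to each $w^l$, with $w'=w^1+\dots+w^{l-1}$. This yields $\Phi(u+(\theta+\eps)w)=\Phi(u+\theta w)$ for small $|\eps|$. A locally constant function on $[0,1]$ is constant.

\item In general, let $r(t)$ be the distance from $t$ to the finite set of saddles. Take a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put $\chi_\delta=\chi(\delta\log r)$. For small $\delta>0$ this is a smooth function which vanishes near the saddles and equals $1$ where $r\geq e^{-1/\delta}$. We have
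\[
|D\chi_\delta|\leq K\delta/r,\quad \|D^2\chi_\delta\|\leq K\delta/r^2,\quad |w|\leq Kr^2,\quad \|Dw\|\leq Kr .
\]
At each point $t$, the first and second derivatives of $u+\theta\chi_\delta w$ are therefore within $K\delta$ of those of $u+\theta'w$, where $\theta'$ is the number $\theta\chi_\delta(t)\in[0,1]$. Also $\chi_\delta w\to w$ uniformly. By compactness, for small $\delta$ the game $u+\theta\chi_\delta w$ is regular for all $\theta\in[0,1]$. The first step gives $\Phi(u+\chi_\delta w)=\Phi(u)$. Since $u+w$ is determinate, (A1) completes the proof.\qedhere
\end{enumerate}
\end{proof}

The last lemma of this section shows that at a saddle only the total payoff of the coalition matters. The way it is divided among the members does not.

\begin{lemma}\label{move}
Let $u$ be regular. Suppose that $w_C(t^C)=0$ and $Dw_C(t^C)=0$ for every $C\neq\emptyset,N$. Then $\Phi(u+\eps w)=\Phi(u)$ for all small $|\eps|$.
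\end{lemma}
\begin{proof}
We may assume $\eps>0$. By Lemma \ref{geom}, for each partition there are a vector $\eta^C$ and a linear map $M^C$, both with values in the coordinates of Player 1, such that
\[
Du(t^C)\eta^C=w(t^C),\qquad Du(t^C)M^C=Dw(t^C).
\]
Choose smooth maps $\bar w$, $X$, $Y$ with compact support in the interior of $T$ such that, near each $t^C$,
\[
\bar w(t)=w(t^C),\qquad X(t)=M^C(t-t^C),\qquad Y(t)=\eta^C .
\]
Here $\bar w$ takes values in $Z$, and $X$ and $Y$ take values in the coordinates of Player 1.
\begin{enumerate}
\item For small $\eps$, the game $t\mapsto(u+\eps\bar w)(t+\eps X(t))$ is obtained from $u+\eps\bar w$ by a switch. It has the same value and derivative as $u+\eps w$ at each $t^C$, and these points are the saddles of $u+\eps w$. Both games are $C^2$-close to $u$, so the segment between them consists of regular games. By Lemma \ref{jets},
\begin{equation}
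\Phi(u+\eps w)=\Phi(u+\eps\bar w).\label{s1}
\end{equation}

\item Give Player 1 an additional variable $a\in[-2,2]$. Let $h\geq0$ be smooth and convex, with $h=0$ on $[-1,1]$ and $h(\pm2)=2$. For $c\in\{0,1\}$ the game
\[
E(t,a)=u(t)+\bigl[(a-c)^2+h(a)\bigr]\gamma^1
\]
is regular, with $\theta=0$ for the new factor. By (A2), $\Phi(E+\eps c\bar w)=\Phi(u+\eps c\bar w)$. Apply to $E+\eps c\bar w$ the switch $(t,a)\mapsto(t+\eps(a-c)Y(t),a)$, and compare the result with
\[
G(t,a)=E(t,a)+\eps a\,\bar w(t).
\]
At $(t^C,c)$ both have value $u(t^C)+\eps c\,w(t^C)$, derivative $Du(t^C)$ in $t$, and derivative $\eps w(t^C)$ in $a$. Since $w_C(t^C)=0$, these points are their saddles. Both games are $C^2$-close to $E$. By Lemma \ref{jets},
\begin{equation}
\Phi(u+\eps c\bar w)=\Phi(G).\label{s2}
\end{equation}

\item Let $t^*$ be the equilibrium of $u$, which is not a saddle. Choose a smooth $\beta$ with values in $[0,1]$ that vanishes near the saddles, and equals $1$ near $t^*$ and on the support of $D\bar w$. For $\delta\in[0,1]$ define
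\[
G^\delta(t,a)=u(t)+\eps a\,\bar w(t)+\bigl[\eps a^2\beta(t)^2+\delta(a-c)^2+h(a)\bigr]\gamma^1 .
\]
For all $i$ and all $j\neq1$,
\[
\|D^2G_i^\delta-D^2u_i\|\leq K\eps,\qquad |D\partial_aG_j^\delta|\leq K\eps\beta,\qquad \partial_a^2G_j^\delta\geq2\eps\beta^2+2\delta .
\]
By \eqref{test}, if $\eps$ is below a bound independent of $\delta$, then $G^\delta$ is a game, and it satisfies (R1) when $\delta>0$.

For $\delta>0$, every game on the segment from $G$ to $G^\delta$ then satisfies (R1). It is within $K\eps$, in the $C^1$ norm, of $u+[\delta'(a-c)^2+h(a)]\gamma^1$ for some $\delta'\in[0,1]$. This compact family satisfies (R2) and (R3). So for small $\eps$, again independently of $\delta$, the segment consists of regular games. Moreover, $G$ and $G^\delta$ have the same value and derivative at each $(t^C,c)$. By Lemma \ref{jets} and \eqref{s2},
\begin{equation}
\Phi(u+\eps c\bar w)=\Phi(G^\delta)\quad\text{for all }\delta\in(0,1].\label{s3}
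\end{equation}

\item Let $(t,a)$ be an equilibrium of $G^0$. No player can gain more than $K\eps$ by deviating from $t$ in the game $u$. For small $\eps$, therefore, $t$ is close to $t^*$ and $\beta(t)=1$. At this point the second inequality in \eqref{test} is strict, so each player's payoff has a negative definite Hessian in his own variables. Since that payoff is concave, the equilibrium is strict. By Lemma \ref{nash}, $G^0$ is determinate.

Letting $\delta\to0$ in \eqref{s3} gives $\Phi(u+\eps c\bar w)=\Phi(G^0)$. But $G^0$ does not depend on $c$. Hence $\Phi(u)=\Phi(u+\eps\bar w)$, and \eqref{s1} completes the proof.\qedhere
\end{enumerate}
\end{proof}

\section{The main results}\label{main}

Recall that $n\geq3$, that all games are concave-convex and zero-sum, and that every solution satisfies (A1) and (A2).

\begin{theorem}\label{t1}
If $\Phi$ is an invariant solution, then $\Phi(u)=\Phi(u')$ for any two determinate games with $v_u=v_{u'}$. A continuous solution is invariant if and only if, on the class of all games, it is a function of the characteristic function.
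\end{theorem}
\begin{proof}
Let $\Phi$ be invariant and $v_u=v_{u'}$. The two games may have different strategy sets.
\begin{enumerate}
\item By Lemma \ref{approx}, take smooth games $u^m\to u$ and $u'^m\to u'$ with (R1) and (R2). The characteristic functions of all smooth games with (R1) and (R2) span a finite-dimensional space. Choose such games $L^1,\dots,L^d$ whose characteristic functions form a basis of it. Since $v_{u^m}-v_{u'^m}\to0$, we can write
\[
v_{u^m}-v_{u'^m}=\sum_{l=1}^d(q_l^m-p_l^m)v_{L^l},
\]
where $p_l^m,q_l^m\geq0$ and $p_l^m,q_l^m\to0$.

\item With the game $H$ of Lemma \ref{approx}, define
\begin{align*}
P^m&=(1+\tfrac1m)u^m\oplus\tfrac1mu'^m\oplus\tfrac1mH\oplus\bigoplus_l(\tfrac1m+p_l^m)L^l,\\
Q^m&=\tfrac1mu^m\oplus(1+\tfrac1m)u'^m\oplus\tfrac1mH\oplus\bigoplus_l(\tfrac1m+q_l^m)L^l .
\end{align*}
These games have the same strategy sets for all $m$, and $v_{P^m}=v_{Q^m}$.

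Each game on the segment from $P^m$ to $Q^m$ is a sum of the same games with positive weights. It inherits (R1) and (R2) from all the summands and (R3) from $H$, so it is regular. Its saddles do not depend on the weights. At the saddle $t^C$, both $P_C^m$ and $Q_C^m$ have derivative zero, and both have value $v_{P^m}(C)$. So Lemma \ref{move} applies with $w=Q^m-P^m$ at every point of the segment. Thus $\Phi$ is locally constant on the segment, and
\[
\Phi(P^m)=\Phi(Q^m).
\]

\item The games $P^m$ converge uniformly to the game $u$ with additional variables that do not affect payoffs. By (A2), $\Phi$ takes the value $\Phi(u)$ at this limit, and the limit is determinate if $u$ is. The same holds for $Q^m$ and $u'$. Hence $\Phi(u)=\Phi(u')$ if both games are determinate, or if $\Phi$ is continuous.
\end{enumerate}
Conversely, any function of $v_u$ is invariant by Lemma \ref{inv}.
\end{proof}

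For the two applications we need games whose characteristic functions span
\[
V=\{v:2^N\to\R\ :\ v(\emptyset)=0,\ v(C)=-v(N\setminus C)\text{ for all }C\}.
\]
This space has dimension $2^{n-1}-1$. We identify $y\in Z$ with the additive function $C\mapsto y_C$, which is the characteristic function of the game with constant payoff $y$.

Let $R\subset N$, $|R|\geq3$, $l\in R$ and $\delta\geq0$. Let $z^0$ be a probability vector on $R\setminus\{l\}$. In the game $A(l,R,z^0)$, Player $l$ chooses such a probability vector $z$ and pays $z_j+\delta|z-z^0|^2$ to each $j\in R\setminus\{l\}$. Every other player has one strategy. If $\delta>0$, then $z^0$ is strictly dominant. Let $A(R)$ be the sum of these games over $l\in R$, with each $z^0$ uniform.

\begin{lemma}\label{basis}
For all small $\delta\geq0$, a basis of $Z$ together with the functions $v_{A(R)}$, for $|R|$ odd and at least $3$, is a basis of $V$.
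\end{lemma}
\begin{proof}
By continuity it suffices to treat $\delta=0$. Then $v_{A(R)}(C)$ is $1$ if $|C\cap R|=|R|-1$, is $-1$ if $|C\cap R|=1$, and is $0$ otherwise. For $|Q|\geq2$ consider the functional $\sum_{C\subset Q}(-1)^{|Q\setminus C|}v(C)$. It vanishes on $Z$, and it vanishes on $v_{A(R)}$ unless $Q\subset R$. For $Q=R$ of odd size its value on $v_{A(R)}$ is $-2|R|$. Applying it to a maximal $R$ occurring in a linear relation proves independence. The number of functions is $(n-1)+(2^{n-1}-n)=\dim V$.
\end{proof}

A solution \emph{ignores strictly dominated strategies} if (A2) also holds with ``strictly dominated by'' in place of ``a gift relative to''. The set of Nash equilibrium payoffs has this property. With two players, so does the minimax value, which is also invariant. With three or more players there is no such solution of any interest.

\begin{theorem}\label{t2}
An invariant solution that ignores strictly dominated strategies takes the same value at all determinate games.
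\end{theorem}
\begin{proof}
Consider the finitely many games $A(l,R,z^0)$ in which $z^0$ is a vertex. Subtract from each its payoff vector at $z^0$. For $\delta=0$ the resulting characteristic functions span $V$. Indeed, changing the vertex gives all the vectors $e_j-e_{j'}$, and summing over $l\in R$ gives $v_{A(R)}$ up to an element of $Z$. So they still span $V$ for a small $\delta>0$, which we fix.

Let $u$ and $u'$ be determinate. Expand $v_u-v_{u'}$ in this spanning set and separate the positive and negative coefficients. We obtain games $B$ and $B'$, each a sum of positive multiples of the games above, with $v_{u\oplus B}=v_{u'\oplus B'}$. Deleting strictly dominated strategies reduces $u\oplus B$ to $u$ and $u'\oplus B'$ to $u'$. Both sums are determinate. By Theorem \ref{t1},
\[
\Phi(u)=\Phi(u\oplus B)=\Phi(u'\oplus B')=\Phi(u').\qedhere
\]
\end{proof}

Now consider solutions with values in $Z$. Such a solution is \emph{additive} if $\Phi(u\oplus u')=\Phi(u)+\Phi(u')$. It is \emph{symmetric} if renaming the players permutes its coordinates accordingly. It has the \emph{dummy property} if a player with one strategy and a constant payoff is assigned that payoff. The Shapley value is
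\[
\mathrm{Sh}_i(v)=\sum_{C\subset N\setminus\{i\}}\frac{|C|!\,(n-|C|-1)!}{n!}\bigl[v(C\cup\{i\})-v(C)\bigr].
\]

\begin{theorem}\label{t3}
The map $u\mapsto\mathrm{Sh}(v_u)$ is an invariant solution that is additive, symmetric and has the dummy property. Any $Z$-valued solution $\Phi$ with these four properties agrees with it on determinate games, and on all games if $\Phi$ is continuous.
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{inv} and the formula for $\mathrm{Sh}$. For the second, fix a small $\delta>0$ and let $c>0$. The game $cA(R)$ is determinate, and permuting the members of $R$ does not change its characteristic function. By Theorem \ref{t1} and symmetry, $\Phi$ assigns equal amounts to the members of $R$. The other players are dummies and receive $0$. Since the total is $0$, we get $\Phi(cA(R))=0$.

By Lemma \ref{basis}, for any $u$ there are $y\in Z$ and $p_R,q_R\geq0$ with
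\[
v_u+\sum_Rp_Rv_{A(R)}=y+\sum_Rq_Rv_{A(R)} .
\]
If $u$ is determinate or $\Phi$ is continuous, Theorem \ref{t1} applies to the two corresponding sums of games. Additivity and the dummy property then give $\Phi(u)=y$. The same argument gives $\mathrm{Sh}(v_u)=y$.
\end{proof}

Once Theorem \ref{t1} is available, this is the basis argument of \cite{shapley}\footnote{For axiomatizations on constant-sum and related set functions, see \cite{khm} and \cite{kn18}.}.

\section{Examples}\label{ex}

\subsection{Three players}

For $n=3$ the characteristic function is determined by the three security levels $v_u(\{i\})$. By Theorem \ref{t1}, these three numbers are all that an invariant solution can use in a determinate game.

For instance, let only Player 1 have a choice. He selects the amounts $(y_2,y_3)$ that he pays to Players 2 and 3 from a triangle. Consider two cases.
\begin{enumerate}
\item The vertices are $(0,4)$, $(4,0)$ and $(1,2)$.
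\item The vertices are $(0,4)$, $(4,0)$ and $(2,1)$.
\end{enumerate}
In each case the third vertex is strictly dominant. The equilibrium payoffs are $(-3,1,2)$ and $(-3,2,1)$, while the security levels are $(-3,0,0)$ in both cases. So no invariant solution equals the equilibrium payoff in all games with strictly dominant strategies. Adding dummies gives the same conclusion for every $n\geq3$.

\subsection{Relative profit maximization with arbitrary costs}

Consider the four-firm oligopoly of \cite{st18}, with no restriction on the marginal costs $c_i$. Prices, profits and payoffs are
\[
p_i=a-x_i-b\sum_{j\neq i}x_j,\qquad \pi_i=(p_i-c_i)x_i,\qquad u_i=\pi_i-\frac13\sum_{j\neq i}\pi_j,
\]
where $0<b<1$. Each firm sets either its output or its price, which gives sixteen patterns of competition. We impose no sign constraints. In each pattern the variables range over a box large enough to contain the equilibrium and the saddle points.

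Along a direction that fixes $x_i$ or $p_i$, the quadratic part of $u_i$ is
\[
-\frac13\sum_j\Delta x_j\Delta p_j=\frac13\Bigl[(1-b)\sum_j(\Delta x_j)^2+b\Bigl(\sum_j\Delta x_j\Bigr)^2\Bigr]>0 .
\]
So every pattern satisfies (R1) and is a determinate game.

Let $\bar c$ be the mean cost, $d_i=\bar c-c_i$ and $\sigma^2=\frac14\sum_id_i^2$. Define
\[
y_i(\kappa)=\frac{2(a-\bar c)d_i}{3(1+b)}+\frac{(1-\kappa^2)(d_i^2-\sigma^2)}{3(1-b)} .
\]
The critical point of $u_C=\frac43\sum_i\lambda_i^C\pi_i$ is given by
\[
p_i-c_i-(1-b)x_i=\frac{b\,d_C}{2(1+b)\lambda_i^C},\qquad i=1,\dots,4 .
\]
It is the saddle point in every pattern. Evaluating $u_C$ there gives the common characteristic function
\[
v(\{i\})=y_i(0)-\frac{8b^2d_i^2}{9(1-b)(1+b)^2},\qquad v(\{i,j\})=y_i(0)+y_j(0).
\]
The outputs
\[
x_i=\frac{a-\bar c}{2(1+b)}+\frac{(1-\kappa)d_i}{2(1-b)}
\]
give the payoffs $y(\kappa)$. The first order conditions and the formula for $\mathrm{Sh}$ yield the following.
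\begin{enumerate}
\item The Cournot equilibrium has these outputs with $\kappa=2b/(3-b)$.
\item The Bertrand equilibrium has these outputs with $\kappa=2b/(3+7b)$.
\item In all sixteen patterns, the Shapley value is $y(\kappa)$ with $\kappa=4b/(3+3b)$.
\end{enumerate}
The Cournot and Bertrand payoffs differ unless all $d_i^2$ are equal. In particular they differ when there is exactly one alien. By Theorem \ref{t3}, the third vector is the prediction of every invariant, additive and symmetric solution with the dummy property. In the two-alien example of \cite{st18} the $d_i^2$ are all equal. There the Cournot and Bertrand outputs differ, but both give the Shapley value as payoffs.

\section{Concluding Remarks}

For concave-convex zero-sum games, we have determined how much of the two-player equivalence of strategic variables remains with any number of different players. The minimax values of the coalitions remain. An invariant solution satisfying (A1) and (A2) can use nothing else at determinate games.

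Condition (A2) cannot be dropped. The function $\max_tu_1(t)$ is continuous and unchanged by switches, but adding gifts to Player 1 alters it and leaves the characteristic function fixed. We do not know whether (A1) can be dropped. The proof also uses that the solution is defined for strategy sets of every finite dimension. It does not exclude further equivalences within special families, such as games with one alien, and it does not classify invariants of games that are only separately quasi-convex.

\end{document}
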